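\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{url}
\usepackage{tikz}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\ceiling}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cmp}{\mathsf{le}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\phase}{\mathsf{phase}}
\newcommand{\corank}{\mathsf{safe\_co\_rank}}
\newcommand{\cand}{\ \mathbf{and}\ }

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\emph{Proof:}}{$\Box$\medskip}

\begin{document}

\title{Safe, synchronization-free, parallel merge\\
with any deterministic comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a synchronization-free parallel algorithm that stably merges two
ordered arrays of $m$ and $n$ elements, and that still outputs every
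element exactly once when the arrays are not ordered or the comparator is
not transitive. The comparator only has to give the same answer whenever
it is asked the same question. The central part is a \emph{safe}
co-ranking algorithm: the input prefixes that it computes, independently
for different output ranks, are always nested. It takes
$\bigO(\log(m+n))$ time and constant space, whereas obtaining safety by
recursive splitting takes up to $\Theta(\log^2(m+n))$ time. Every
deterministic, comparison-based, safe co-ranking algorithm needs
$\log_2(mn)-4$ comparisons in the worst case. For $m=n$ this is
asymptotically twice the cost of ordinary co-ranking. With $p\leq m+n$
processing elements the merge is perfectly load-balanced and takes
$\bigO((m+n)/p+\log(m+n))$ time. This is optimal among deterministic,
comparison-based, synchronization-free algorithms that use fixed, balanced
output blocks and never duplicate an element. For $d$ arrays with $N$
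elements in total, safe co-ranks can be computed in
$\bigO(d\log d\log N)$ time.
\end{abstract}

\section{Introduction}

We study parallel merging when the input may not be what was promised. Two
arrays $A$ and $B$ with $m\geq 1$ and $n\geq 1$ elements are given,
together with a comparator $\leq$, and we write $N=m+n$. The input is
\emph{proper} if the comparator is a total order on the keys and both
arrays are ordered by it. On proper input the output must be the stable
merge of $A$ and $B$. The usual sequential algorithm does more than this.
Whatever the comparator answers, it outputs an \emph{interleaving} of $A$
and $B$: every element occurs once, and the elements of each array keep
their relative order. This matters because comparators are often faulty,
for instance when floating-point keys include NaN or are compared up to a
tolerance. A wrong order may then be acceptable, while a duplicated pointer
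or an access outside an array is not. Bergdoll~\cite{Bergdoll23} examines
sequential library sorts from this point of view.

A perfectly load-balanced parallel merge can be obtained by
\emph{co-ranking}, as described by Siebert and
Tr\"aff~\cite{SiebertTraff13}. The co-ranks of an output rank $i$ are the
lengths $j$ and $k$ of the prefixes of $A$ and $B$ that make up the first
$i$ output elements. Each of $p$ processing elements finds the co-ranks of
the two ends of its output block by binary search, and merges the input
blocks between them. The processing elements never communicate. Their
blocks fit together because the co-ranks of a proper input are unique. On
other inputs they need not fit. For $A=(1)$ and $B=(2,0)$, the algorithm
of~\cite{SiebertTraff13} assigns to the ranks $0,1,2,3$ the co-ranks
\[ (0,0),\quad (1,0),\quad (0,2),\quad (1,2). \]
With three processing elements, the first and the third both output $A[0]$,
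and the second gets a block of $A$ of length $-1$.

The co-ranks could be checked or repaired after a synchronization step.
Without synchronization, one can use recursive splitting in the manner of
Akl and Santoro~\cite{AklSantoro87}: co-rank the middle block boundary, cut
both arrays there, and continue in the two parts. Every processing element
then repeats the $\ceiling{\log_2p}$ binary searches that lead to its own
block. For $m=n$ and $p=n^{\Omega(1)}$ this costs $\Theta(\log^2n)$
comparisons. We ask whether independent searches can be made to agree at
logarithmic cost.

In this paper we show that they can. The idea is to start a search long
before the searches that enclose it have finished. A new search is started
only on pieces of $A$ and $B$ that no other search is still working on, so
that it never has to consult another search again. Only three searches at a
time matter for a given rank. This gives a safe co-ranking algorithm with
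at most $15\ceiling{\log_2((m+1)(n+1))}$ comparisons
(Proposition~\ref{prop:corank}), and a parallel merge in
$\bigO(N/p+\log N)$ time (Proposition~\ref{prop:merge}).

Safety has a price. Ordinary co-ranking takes
$\ceiling{\log_2(\min(m,n)+1)}$ comparisons. We prove that deterministic,
safe co-ranking takes at least $\log_2(mn)-4$
(Proposition~\ref{prop:lowcorank}). Thus the cost at least doubles,
asymptotically, for arrays of equal length, and it cannot be bounded in
terms of the shorter array. A second lower bound applies to deterministic,
synchronization-free merging with fixed, balanced output blocks, whether or
not co-ranks are used (Proposition~\ref{prop:lowmerge}). Both bounds match
our algorithms up to constant factors. Finally, we extend safe co-ranking
to $d$ arrays (Proposition~\ref{prop:multi}).

We assume throughout that the comparator is \emph{deterministic}, that is,
an arbitrary but fixed function of the two elements. Some such assumption
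is needed, since otherwise each processing element could be shown a
different proper input. Our upper bounds are of asymptotic interest. We
have not optimized their constants, and for moderate $p$ recursive
splitting has the smaller bound.

Splitting a merge at exact output ranks goes back
to~\cite{AklSantoro87,DeoJainMedidi94}, and we use the picture of a merge
as a lattice path from~\cite{GreenOdehBirk14}. Several arrays are treated
in~\cite{FredericksonJohnson82,Joshi25,Varman91}. All of these assume
proper input, and we know of no earlier study of the cost of safety. The
closest work is on \emph{local filters}, introduced by Saks and
Seshadhri~\cite{SaksSeshadhri10}. A filter gives independent queries access
to one monotone function, which equals the input function if that is
monotone. The table of comparisons between $A$ and $B$ is a Boolean
function on an $m\times n$ grid, and interleavings correspond to monotone
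tables. The standard filter construction from a product of two search trees
makes $\bigO(\log m\log n)$ lookups
(cf.~\cite{Bhattacharyya12,JhaRaskhodnikova13}). Our algorithm gives a
filter for Boolean tables with $\bigO(\log(m+n))$ lookups. Unlike the
filters of~\cite{LangeRubinfeldVasilyan22,SaksSeshadhri10}, it does not
promise to change few entries of a nearly monotone table. Overlapping the
levels of a recursion in time is familiar from pipelined
merging~\cite{BlellochReidMiller99,Cole88}, and answering a query by
simulating part of a parallel process is an idea of Parnas and
Ron~\cite{ParnasRon07}. What is new here is a process for which that part
has constant size in every phase.

\section{A safe co-ranking algorithm}
\label{sec:corank}

Arrays are indexed from $0$, and comparisons and index arithmetic take unit
time. Let $\cmp(x,y)$ be the comparator's answer to the question whether
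$A[x]\leq B[y]$. We add four sentinels that are not stored. If $x$ or $y$
refers to one of them, $\cmp(x,y)$ is given by the order
\[ B[-1] < A[-1] < \mbox{all input elements} < B[n] < A[m]. \]
A co-ranking algorithm maps each rank $i$, $0\leq i\leq N$, to a pair
$(j_i,k_i)$ with $j_i+k_i=i$. It is \emph{safe} if these are the co-ranks
of the stable merge on proper input, and if on every input
\[ 0=j_0\leq j_1\leq\cdots\leq j_N=m
   \quad\mbox{and}\quad
   0=k_0\leq k_1\leq\cdots\leq k_N=n. \]
Equivalently, the pairs always describe the prefixes of one interleaving.

We first define this interleaving by a process that does not depend on $i$.
The process maintains a list of \emph{boxes} $X=[j,J]\times[k,K]$ with
integers $j\leq J$ and $k\leq K$. A box is an unfinished search for a place
where an element of $A$ is followed by an element of $B$. Its \emph{holes}
$A[j,\ldots,J-1]$ and $B[k,\ldots,K-1]$ hold the elements that it has not
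yet put before or after this place. A box with two empty holes is a
\emph{point}. We write $X^-$ and $X^+$ for the predecessor and the
successor of $X$ in the list, and mark their coordinates in the same way.
Between $X$ and $X^+$ lie the two \emph{runs} $B[K,\ldots,k^+-1]$ and
$A[J,\ldots,j^+-1]$. The initial list consists of the point $(-1,-1)$, the
box $[0,m]\times[0,n]$ and the point $(m+1,n+1)$. The two outer points
never change, and all other boxes are called \emph{inner}.

\begin{algorithm}[t]
\caption{$\phase(W,t)$ performs phase $t$ on a list $W$ of boxes. The loop
ranges over the boxes present at the start. Conditions joined by
$\mathbf{and}$ are evaluated from the left until one fails.}
\label{alg:phase}
\begin{algorithmic}[1]
\FORALL{$X=[j,J]\times[k,K]$ in $W$}
\IF{$t$ is odd $\cand j<J$}
  \STATE $x\gets\floor{(j+J)/2}$ \COMMENT{$A$-step with pivot $x$}
  \IF{$\cmp(x,K)$}
    \STATE $j\gets x+1$
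  \ELSE
    \IF{$X^+$ is in $W\cand K<k^+-1\cand\cmp(x,k^+-1)$}
      \STATE insert $[x+1,J]\times[K+1,k^+-1]$ after $X$
    \ENDIF
    \STATE $J\gets x$
  \ENDIF
\ELSIF{$t$ is even $\cand k<K$}
  \STATE $y\gets\floor{(k+K)/2}$ \COMMENT{$B$-step with pivot $y$}
  \IF{$\cmp(j-1,y)$}
    \STATE $K\gets y$
  \ELSE
    \IF{$X^-$ is in $W\cand J^-<j-1\cand\cmp(J^-,y)$}
      \STATE insert $[J^-+1,j-1]\times[k,y]$ before $X$
    \ENDIF
    \STATE $k\gets y+1$
  \ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The process applies Algorithm~\ref{alg:phase} to the whole list for
$t=1,2,\ldots$. Odd phases are \emph{$A$-phases} and even phases are
\emph{$B$-phases}. An $A$-step compares the middle element of the $A$-hole
with the two ends of the following $B$-run. If the element falls before or
after the run, the box just shrinks. If it falls inside the run, the other
half of the hole and the interior of the run form a new box, as in
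Figure~\ref{fig:step}. A $B$-step is the mirror image. Outside its own box
an $A$-step reads only $k^+$, which no other $A$-step affects, and a
$B$-step reads only $J^-$, which no other $B$-step affects. The order of
the steps within a phase is therefore irrelevant.

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[scale=0.4,font=\footnotesize]
\draw[fill=blue!20] (0,0) rectangle (4,2);
\draw[fill=blue!20] (6,7) rectangle (8,9);
\node at (2,1) {$X$};
\node at (7,8) {$X^+$};
\draw[very thick] (4,2) -- (4,7) -- (6,7);
\node[anchor=west] at (4,4.5) {$B$-run};
\node[anchor=south] at (4.5,7) {$A$-run};
\node[anchor=north] at (0,0) {$j$};
\node[anchor=north] at (4,0) {$J$};
\node[anchor=east] at (0,0) {$k$};
\node[anchor=east] at (0,2) {$K$};
\draw[-latex,thick] (10,4.5) -- (13,4.5);
\begin{scope}[xshift=15cm]
\draw[fill=blue!20] (0,0) rectangle (2,2);
\draw[fill=green!30] (3,3) rectangle (4,6);
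\draw[fill=blue!20] (6,7) rectangle (8,9);
\node at (1,1) {$X$};
\node[anchor=west] at (4,4.5) {$Y$};
\node at (7,8) {$X^+$};
\draw[very thick] (2,2) -- (2,3) -- (3,3);
\draw[very thick] (4,6) -- (4,7) -- (6,7);
\node[anchor=north] at (0,0) {$j$};
\node[anchor=north] at (2,0) {$x$};
\end{scope}
\end{tikzpicture}
\end{center}
\caption{An $A$-step of $X$ that creates a box $Y$. Indices of $A$ grow to
the right and indices of $B$ upwards. No two boxes share a row or a
column.}
\label{fig:step}
\end{figure}

The last two invariants below are the two co-rank conditions
of~\cite[Lemma~1]{SiebertTraff13}. There they hold at one pair of indices.
Here they alternate along the list.

\begin{lemma}
\label{lem:invariant}
On every input, the following holds throughout the process.
\begin{enumerate}
\item $J<j^+$ and $K<k^+$ for every box that has a successor.
\item $\cmp(j-1,K)$ is true for every inner box.
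\item $\cmp(J,k^+-1)$ is false for every box that has a successor.
\end{enumerate}
Suppose that all boxes are points. For each pair of consecutive boxes in
turn, write down the $B$-run and then the $A$-run between them. The result
is $B[-1],A[-1],C,B[n],A[m]$, where $C$ is an interleaving of $A$ and $B$.
On proper input $C$ is the stable merge.
\end{lemma}

\begin{proof}
The initial list satisfies the conditions by the order of the sentinels.
Condition~1 is preserved because boxes only shrink, and a new box lies
strictly between its neighbors in both coordinates at the end of the step
that creates it.

Consider an $A$-step, with coordinates taken before the step. If
$\cmp(x,K)$ is true, this is the new Condition~2 for $X$, and nothing else
changes. If it is false and no box is inserted, then $\cmp(x,k^+-1)$ is
false, either by the second test or because $k^+-1=K$. This is the new
Condition~3 for $X$. If a box $Y$ is inserted, the first test gives
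Condition~3 for $X$, the second gives Condition~2 for $Y$, and Condition~3
for $Y$ is the old Condition~3 for $X$.

In a $B$-step, a true $\cmp(j-1,y)$ is the new Condition~2 for $X$. If it
is false and no box is inserted, then $\cmp(J^-,y)$ is false, which is the
new Condition~3 for $X^-$. If $Y$ is inserted, the first test gives
Condition~3 for $Y$, the second gives Condition~2 for $Y$, and Condition~3
for $X^-$ is unchanged.

When all boxes are points, the runs are nonempty and partition
$A[-1,\ldots,m]$ and $B[-1,\ldots,n]$ in order. Condition~3 for the first
box forces $k^+=0$, so the sequence starts with $B[-1],A[-1]$. Condition~3
for the last inner box forces $J=m$, so it ends with $B[n],A[m]$. Adjacent
elements from different runs are either $A[j-1],B[K]$ as in Condition~2, or
$B[k^+-1],A[J]$ as in Condition~3. On proper input, every two adjacent
elements are thus in the order of the stable merge, and $C$ is that merge.
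\end{proof}

It is not obvious that the process ends quickly, because a new box turns a
possibly long run back into a hole. We measure progress by an area. For use
in Section~\ref{sec:multi} we allow other pivots than the middle one, which
does not affect Lemma~\ref{lem:invariant}. A pivot is
\emph{$\lambda$-balanced} if at most a fraction $\lambda$ of its hole lies
on either side of it. The pivots of Algorithm~\ref{alg:phase} are
$\frac12$-balanced.

\begin{lemma}
\label{lem:progress}
If all pivots are $\lambda$-balanced, $\frac12\leq\lambda<1$, then on every
input all boxes are points after
$3\ceiling{\log_{1/\lambda}((m+1)(n+1))}$ phases.
\end{lemma}

\begin{proof}
Give each inner box the two weights
\[ \alpha(X)=(J-j)(K^+-k), \qquad \beta(X)=(K-k)(J-j^-). \]
The second factors are positive. They never increase, since boxes shrink
and a new neighbor lies between $X$ and its old neighbor. For a box that is
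already present, an $A$-phase therefore multiplies $\alpha$ by at most
$\lambda$ and does not increase $\beta$. If $X$ creates $Y$ in an
$A$-phase, then after the phase
\begin{align*}
\alpha(Y)&=(J-x-1)(K^+-K-1)\leq\lambda\,\alpha(X),\\
\beta(Y)&=(k^+-K-2)(J-j)\leq\alpha(X),
\end{align*}
where the coordinates and $\alpha(X)$ are taken before the phase. Likewise,
a $B$-phase multiplies $\beta$ by at most $\lambda$ and does not increase
$\alpha$, and a box $Y$ created in it by $X$ has
\begin{align*}
\beta(Y)&=(y-k)(j-1-j^-)\leq\lambda\,\beta(X),\\
\alpha(Y)&=(j-J^--2)(K-k)\leq\beta(X).
\end{align*}
Moreover, a new box creates no box in the next phase. The run that it
examines in that phase lies between itself and its creator and consists of
the pivot alone, so the index test before the second comparison fails.

Now let all weights be at most $\mu$ before an $A$-phase. After this phase,
$\alpha\leq\lambda\mu$ and $\beta\leq\mu$ for all boxes. After the
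following $B$-phase, $\beta\leq\lambda\mu$ for all boxes, and
$\alpha\leq\lambda\mu$ except for the boxes just created, which have
$\alpha\leq\mu$. These exceptional boxes create nothing in the third phase.
Hence all weights are at most $\lambda\mu$ after it. The same argument,
with $\alpha$ and $\beta$ exchanged, applies to three phases starting with
a $B$-phase.

The initial weights $m(n+1)$ and $n(m+1)$ are less than $(m+1)(n+1)$. After
the stated number of phases all weights are less than $1$. They are then
zero, and all holes are empty.
\end{proof}

\begin{algorithm}[t]
\caption{$\corank(i)$ computes safe co-ranks for a rank $i$,
$0\leq i\leq m+n$.}
\label{alg:corank}
\begin{algorithmic}[1]
\STATE $W\gets$ the list $(-1,-1),\ [0,m]\times[0,n],\ (m+1,n+1)$
\FOR{$t=1,\ldots,3\ceiling{\log_2((m+1)(n+1))}$}
  \STATE $\phase(W,t)$
  \WHILE{the second box of $W$ has $J+K\leq i$}
    \STATE delete the first box of $W$
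  \ENDWHILE
  \WHILE{the last but one box of $W$ has $j+k>i$}
    \STATE delete the last box of $W$
  \ENDWHILE
\ENDFOR
\STATE $j_i\gets\max(J,i-k^+)$ \COMMENT{$W$ consists of two points $X$ and $X^+$}
\RETURN $(j_i,i-j_i)$
\end{algorithmic}
\end{algorithm}

The whole list can become long, but a box can only end up at a rank between
$j+k$ and $J+K$. Algorithm~\ref{alg:corank} keeps a \emph{window} $W$ of
consecutive boxes around rank $i$ and forgets the rest.

\begin{proposition}
\label{prop:corank}
Algorithm~\ref{alg:corank} is a safe co-ranking algorithm. It makes at most
$15\ceiling{\log_2((m+1)(n+1))}$ comparisons, takes $\bigO(\log N)$ time
and uses a constant number of words.
\end{proposition}

\begin{proof}
We claim that after iteration $t$ the window is a contiguous part of the
list that the process has after phase $t$, that its first box has
$J+K\leq i$, and that its last box has $j+k>i$. This is true initially. The
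way a box shrinks depends on that box alone, and the box inserted between
two neighbors depends on these two alone. A phase on $W$ thus reproduces
the process from the first to the last box of $W$, and omits only
insertions outside them. The two inequalities survive because boxes shrink,
and the deletions preserve them by construction. They also imply that $W$
keeps at least two boxes.

By Condition~1 of Lemma~\ref{lem:invariant}, the intervals $[j+k,J+K]$ are
disjoint and increase along the list. After the deletions, every box of $W$
other than the first and the last therefore has $j+k\leq i<J+K$, and there
is at most one such box. So each phase starts with at most three boxes. It
makes at most one comparison for each box and one for each pair of
neighbors, five in all. This gives the bounds on comparisons, time and
space.

By Lemma~\ref{lem:progress} all boxes are points at the end, so $W$
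consists of two consecutive points with $J+K\leq i<j^++k^+$. Between them
the interleaving of Lemma~\ref{lem:invariant} advances first in $B$, from
$(J,K)$ to $(J,k^+)$, and then in $A$, to $(j^+,k^+)$. The first $i$
elements of $C$ hence include exactly $\max(J,i-k^+)$ elements of $A$.
Since $C$ does not depend on $i$, the algorithm is safe.
\end{proof}

The element $A[x]$ precedes $B[y]$ in $C$ exactly if $j_{x+y+1}>x$. One call
of Algorithm~\ref{alg:corank} thus evaluates an entry of a Boolean table
that is non-increasing in $x$ and non-decreasing in $y$. If $\cmp$ is
already such a table, it is the table of a proper input and is left
unchanged. This is the local filter mentioned in the introduction.

\section{Parallel merging}

With safe co-ranks, the merge scheme of~\cite{SiebertTraff13} needs no
other change. It is restated as Algorithm~\ref{alg:merge}. All processing
elements may read $A$ and $B$ concurrently. The sequential merge is the
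usual one, which moves the first remaining element of one of the two blocks
until a block is exhausted, and then copies the rest.

\begin{algorithm}[h]
\caption{Safe parallel merge, as executed by processing element $r$,
$0\leq r<p$.}
\label{alg:merge}
\begin{algorithmic}[1]
\STATE $i\gets\floor{rN/p}$; $i'\gets\floor{(r+1)N/p}$
\STATE $(j,k)\gets\corank(i)$; $(j',k')\gets\corank(i')$
\STATE stably merge $A[j,\ldots,j'-1]$ and $B[k,\ldots,k'-1]$ into output
positions $i,\ldots,i'-1$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:merge}
Let $1\leq p\leq N$. For every deterministic comparator and all arrays $A$
and $B$, Algorithm~\ref{alg:merge} outputs an interleaving of $A$ and $B$,
which on proper input is their stable merge. Each processing element writes
$\floor{N/p}$ or $\ceiling{N/p}$ elements and takes $\bigO(N/p+\log N)$
time, without synchronization.
\end{proposition}

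\begin{proof}
Neighboring processing elements compute the same co-ranks for their common
boundary. By safety the input blocks partition $A$ and $B$ in order, and
$(j'-j)+(k'-k)=i'-i$. Each sequential merge interleaves its two blocks
whatever the comparator answers. On proper input it produces the
corresponding block of the stable merge. The time bound follows from
Proposition~\ref{prop:corank}.
\end{proof}

The speedup is linear for $p=\bigO(N/\log N)$, and the load balance does
not depend on the input being proper.

\section{Lower bounds}

In this section algorithms are deterministic and learn about the input only
by comparisons, which may also be made within an array. Our inputs have no
ties, and their answers for a pair of elements in the two argument orders
are opposite. On these inputs an algorithm is a binary decision tree, and
by symmetry we may assume $m\leq n$.

For $0\leq x<m$ we define a family $F_x$ of $2^n$ inputs. Elements of the
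same array compare according to their indices. The elements
$A[0,\ldots,x-1]$ are smaller than all of $B$, and the elements
$A[x+1,\ldots,m-1]$ are larger than all of $B$. The $n$ comparisons of
$A[x]$ with elements of $B$, called \emph{$x$-comparisons}, have arbitrary
outcomes. For each of the output positions $x,\ldots,x+n$, the family
contains a proper input that puts $A[x]$ there.

In a decision tree, all inputs of $F_x$ follow the same path until the first
$x$-comparison. If there is one, we call its node the \emph{entry} of $x$.
Different $x$ have different entries, so most entries are deep. The proofs
show that about $\log_2m$ comparisons are spent on finding $x$, and that
the cost of agreeing on the position of $A[x]$ comes on top of this.

\begin{proposition}
\label{prop:lowcorank}
Every deterministic, comparison-based, safe co-ranking algorithm makes at
least $\log_2(mn)-4$ comparisons for some rank and some input.
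\end{proposition}

\begin{proof}
Let $q$ be the worst-case number of comparisons. We may assume $n\geq2$.
Fix $x$, choose an input uniformly from $F_x$, and let $P_i$ be the
probability that $j_i>x$. By safety, $j_i>x$ implies $j_{i+1}>x$. For
$x\leq i\leq x+n$, the proper input with $A[x]$ in position $i$ has $j_i=x$
and $j_{i+1}=x+1$. Therefore
\[ 0\leq P_x<P_{x+1}<\cdots<P_{x+n}<P_{x+n+1}\leq1. \]
For the $n$ ranks $i=x+1,\ldots,x+n$ the result is thus not constant on
$F_x$, and the tree for rank $i$ has an entry of $x$, at some depth
$e(i,x)$. At most $q-e(i,x)$ of the comparisons on any path are
$x$-comparisons, so $P_i$ is an integer multiple of $2^{-(q-e(i,x))}$.

Choose an integer $t\geq0$ with $n/4<2^t\leq n/2$. There are fewer than
$n/2$ multiples of $2^{-t}$ strictly between $0$ and $1$. Hence more than
$n/2$ of the $n$ ranks have $e(i,x)<q-t$. Over all $x$ this gives more than
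$mn/2$ pairs $(i,x)$, involving fewer than $2n$ different ranks. Some tree
consequently has more than $m/4$ entries of depth less than $q-t$. It
follows that $2^{q-t}>m/4$, and so $2^q>mn/16$.
\end{proof}

A merge algorithm need not compute co-ranks, and on improper input we might
be content with any permutation. Asymptotically this does not save time. We
model a synchronization-free algorithm by one decision tree for each
processing element, whose leaves say which input elements it writes to
which positions. The next proof uses the disjoint-events argument behind
Kraft's inequality and Hansel's lemma~\cite{Hansel64}.

\begin{proposition}
\label{prop:lowmerge}
Let $2\leq p\leq N$. Consider a deterministic, comparison-based,
synchronization-free algorithm in which, on proper input, processing
element $r$ writes positions $\floor{rN/p},\ldots,\floor{(r+1)N/p}-1$ of
the stable merge. Suppose that there is no input on which two processing
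elements write the same element. Then on some proper input, some processing
element makes at least $\log_2(p\min(m,n))-6$ comparisons. The worst-case
time is $\Omega(N/p+\log N)$.
\end{proposition}

\begin{proof}
Let $q$ be the largest number of comparisons made by a processing element
on a proper input. A block has at most $\ceiling{N/p}\leq\min(n,4n/p)$
positions. The set $R_x$ of processing elements whose blocks meet the
positions $x,\ldots,x+n$ therefore has at least $\max(2,p/4)$ members. For
each $r\in R_x$ pick a proper input in $F_x$ on which $r$ writes $A[x]$,
and let $g(r,x)$ be the number of $x$-comparisons that $r$ makes on it. A
uniformly random input from $F_x$ leads $r$ to the same leaf with
probability at least $2^{-g(r,x)}$. For different $r$ these events are
disjoint, because $A[x]$ is never written by two processing elements. Hence
\[ \sum_{r\in R_x}2^{-g(r,x)}\leq1. \]
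As $|R_x|\geq2$, every $g(r,x)$ is positive. So the tree of $r$ has an
entry of $x$, at a depth $e(r,x)\leq q-g(r,x)$, and
$\sum_{r\in R_x}2^{e(r,x)}\leq2^q$.

Let $s_r$ be the number of $x$ with $r\in R_x$, so that
$\sum_rs_r\geq mp/4$. If distinct nodes of a binary tree are listed by
increasing depth, the depth $e$ of the $u$th satisfies $2^{e}>u/2$. The
entries in the tree of $r$ thus contribute at least $s_r^2/4$ to the double
sum below, and the Cauchy--Schwarz inequality gives
\[ m2^q\geq\sum_x\sum_{r\in R_x}2^{e(r,x)}\geq\sum_r\frac{s_r^2}{4}
   \geq\frac{(mp/4)^2}{4p}=\frac{m^2p}{64}. \]
This is the bound on $q$. Some processing element also writes at least
$N/p$ elements, and $\log_2N\leq\log_2p+N/p$, which gives the time bound.
\end{proof}

\section{Co-ranking many arrays}
\label{sec:multi}

Let $A_1,\ldots,A_d$, $d\geq2$, be nonempty arrays with $N$ elements in
total. The co-ranks of $i$ are now $d$ prefix lengths with sum $i$. An
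algorithm is safe if they are correct on proper input, and if on every
input each of them is non-decreasing in $i$, from $0$ to the length of its
array. Within an array, let $\prec$ be the order of the indices. If $a$ is
in a lower-numbered array than $b$, let $a\prec b$ if the comparator says
$a\leq b$, and $b\prec a$ otherwise. On proper input $\prec$ is the order
of the stable merge.

We divide the arrays into two groups, the first $\ceiling{d/2}$ and the
rest, with $m$ and $n$ elements. We want to run Algorithm~\ref{alg:corank}
as if the groups had been merged into arrays $A$ and $B$. Selecting $A[x]$
for every comparison would cost another factor $\log N$. Instead we take an
element near the middle of the hole as the pivot, and compute its index
only as accurately as the process needs it.

We describe the first group; the second is treated in the same way. A
\emph{handle} $u$ consists of an element $a(u)$ of the group and, for each
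array $A_c$ of the group, an integer interval
$[\ell_c(u),h_c(u)]\subseteq[0,|A_c|]$. Let $\ell(u)$ and $h(u)$ be the
sums of the lower and of the upper bounds, and call $h(u)-\ell(u)$ the
\emph{width}. To \emph{refine} $u$ is to make one binary search step in
every interval with $\ell_c<h_c$: for $s=\floor{(\ell_c+h_c)/2}$, set
$\ell_c\gets s+1$ if $A_c[s]\prec a(u)$, and $h_c\gets s$ otherwise. This
takes $\bigO(d)$ time and at least halves the width. On any input, repeated
refinement shrinks $[\ell(u),h(u)]$ to a single integer, the \emph{value}
$\val(u)$. On proper input we call $u$ \emph{correct} if each interval
contains the number of elements of $A_c$ that precede $a(u)$. In that case
$a(u)=A[\val(u)]$.

We also use handles with a prescribed value $\ell=h=\val$, which are not
changed by refinement. The two sentinels have the values $-1$ and $m$ and
the intervals $[0,0]$ and $[|A_c|,|A_c|]$, respectively, and count as
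correct. A \emph{blank} handle has a value and nothing else. Blanks will
arise only on improper input. Pivots are chosen as weighted medians of
medians, a standard device for selection in sorted
arrays (cf.~\cite{FredericksonJohnson82}).

\begin{lemma}
\label{lem:pivot}
Let $u$ and $v$ be handles with $D=\val(v)-\val(u)\geq2$ and widths at most
$D/100$. On every input, a handle $z$ of width at most $D/100$ with
\[ \val(z)-\val(u)\geq D/11 \quad\mbox{and}\quad \val(v)-\val(z)\geq D/11 \]
can be computed deterministically from $u$ and $v$ in $\bigO(d)$ time. If
the input is proper and $u$ and $v$ are correct, then $z$ is correct.
\end{lemma}

\begin{proof}
The integer $D'=\ell(v)-h(u)$ is known and satisfies $0.98D\leq D'\leq D$,
so $D'\geq2$. The \emph{candidates} of $A_c$ are the elements $A_c[s]$ with
$h_c(u)\leq s<\ell_c(v)$, other than $a(u)$. From each array that has
candidates take the middle one, weighted by the number of candidates in
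that array. Find a weighted median $a$ of these elements. On totally
ordered elements this takes $\bigO(d)$ time by linear-time
selection~\cite{Blum73}. Let $z$ have the element $a$ and the intervals
$[\ell_c(u),h_c(v)]$. Its width is at most $1.02D$. Refine it seven times,
which makes the width at most $D/100$, and check that
\begin{equation}
\label{eq:check}
\ell(z)-h(u)\geq D'/10 \quad\mbox{and}\quad \ell(v)-h(z)\geq D'/10.
\end{equation}
The attempt fails if $u$ or $v$ is blank, if there are no candidates, if
the selection (run with bounds checks) does not return one of its elements
within its time bound, if an interval of $z$ is empty, or if
(\ref{eq:check}) is violated. In that case let $z$ be the blank with value
$h(u)+\floor{D'/2}$, which satisfies~(\ref{eq:check}). Since
$D'/10\geq D/11$, the required inequalities hold on every input.

Now let the input be proper and let $u$ and $v$ be correct. All candidates
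are among the $D-1$ elements strictly between $a(u)$ and $a(v)$. The number
of these elements that are not candidates is at most the sum of the two
widths. So there are at least $D-1-0.02D\geq0.48D$ candidates. At least a
quarter of them are $\preceq a$, and at least a quarter are $\succeq a$.
Since $a$ lies between $a(u)$ and $a(v)$, the handle $z$ is correct, and
its value is at least $0.12D$ away from both $\val(u)$ and $\val(v)$.
Subtracting two widths leaves at least $0.1D$. Thus (\ref{eq:check}) holds
and the attempt succeeds.
\end{proof}

\begin{proposition}
\label{prop:multi}
There is a deterministic, safe co-ranking algorithm for $d\geq2$ nonempty
arrays with $N$ elements in total that takes $\bigO(d\log d\log N)$ time.
\end{proposition}

\begin{proof}
We first adapt the process on the whole list. Call the first and the last
index of a run its \emph{ends}. An inner box is described by the ends
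$j-1$ and $J$ in $A$, and $k-1$ and $K$ in $B$. Its holes lie strictly
between these ends and contain no end. We represent each end by a handle
whose value is that end. Initially the ends are the sentinels. Between
phases we maintain that
\begin{quote}
($*$) the width of each end is at most $1/100$ of its distance to any other
end in the same group.
\end{quote}
In particular, different ends of a group have disjoint intervals
$[\ell,h]$, and ends at distance less than $100$ are known exactly. So we
can decide whether a hole is empty, and whether the two ends of a run are
different. These are the only index tests in Algorithm~\ref{alg:phase}.

The pivot of a nonempty hole is obtained by applying Lemma~\ref{lem:pivot}
to the two ends that bound it. The hole has $D-1$ elements, and at most
$\frac{10}{11}D-1\leq\frac{10}{11}(D-1)$ of them lie on either side of the
pivot, which is thus $\frac{10}{11}$-balanced. Every test $\cmp$ involves a
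pivot and an end, with handles $u$ in the first group and $v$ in the
second. It is answered by the order of the sentinels if one of the two is a
sentinel. Otherwise the answer is false if one of them is blank, and is the
truth value of $a(u)\prec a(v)$ if neither is.

After a phase, every end is an old end or a pivot. For an old end, the
distance to the nearest other end has fallen by a factor of at most $11$. A
pivot has width at most $D/100$ and distance at least $D/11$ from all other
ends. Refining every end four times after each phase therefore
restores~($*$).

Refinement changes neither the value nor the element of a handle. Taking
values as coordinates, and reading $\cmp$ as the answer for the handles,
the proofs of Lemmas~\ref{lem:invariant} and~\ref{lem:progress} apply
unchanged, with $\lambda=\frac{10}{11}$. After $\bigO(\log N)$ phases the
process hence defines an interleaving of $m$ positions for the first group
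with $n$ positions for the second. On proper input all handles are correct
by Lemma~\ref{lem:pivot}. All answers are then those of the merged arrays
$A$ and $B$, and the interleaving is that of their stable merge.

Next we restrict the process to a window. Each box stores copies of the
handles of its ends. The state of a handle depends only on its state at
creation and on the number of phases since then, so all copies agree. As in
Proposition~\ref{prop:corank}, the window therefore reproduces a contiguous
part of the list. In the deletion tests we replace $J+K$ by the upper bound
$U(X)$, and $j+k$ by the lower bound $L(X)$, that the handles give. For the
two outer points we use the exact values. These tests still ensure
$J+K\leq i$ for the first box and $j+k>i$ for the last.

Suppose an inner box $X'$ comes at least two places after an inner box $X$.
By Condition~1 of Lemma~\ref{lem:invariant}, their ends satisfy $J<j'-1$
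and $K<k'-1$, and ($*$) gives $U(X)<L(X')$. After the deletions the second
box has $U>i$ and the last but one has $L\leq i$. The window therefore has
at most four boxes, and a phase takes $\bigO(d)$ time. After the last
phase, $\bigO(\log N)$ further refinements make all values in the window
exact. We repeat the deletions and return $(j_i,k_i)$ as in
Algorithm~\ref{alg:corank}. The time so far is $\bigO(d\log N)$.

Finally, we recursively co-rank $j_i$ in the first group and $k_i$ in the
second. For a single array the co-rank is the rank itself. When $i$
increases by one, one of $j_i$ and $k_i$ increases by one and the other is
unchanged. By induction the $d$ co-ranks are non-decreasing on every input,
start at $0$, end at the array lengths, and are correct on proper input.
Each of the $\ceiling{\log_2d}$ levels of the recursion takes
$\bigO(d\log N)$ time.
\end{proof}

With a tournament tree for the sequential merge, Algorithm~\ref{alg:merge}
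then merges $d$ arrays safely and with perfect load balance in
$\bigO((N/p+d\log N)\log d)$ time. For arrays of equal length, some rank
has at least $(N/d+1)^d/(N+1)$ possible co-rank vectors on proper inputs.
If $d\leq N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, even ordinary
co-ranking therefore needs $\Omega(d\log N)$ comparisons, and
Proposition~\ref{prop:multi} is within a factor $\bigO(\log d)$ of optimal.
We do not know whether safety requires this factor.

\end{document}
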